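\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,framed,pifont}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\ZZ}{\mathcal{Z}}
\newcommand{\calC}{\mathcal{C}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calM}{\mathcal{M}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\shP}{\textup{\#\textsf{P}}}
\newcommand{\cmark}{\ding{51}}
\newcommand{\xmark}{\ding{55}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\per}{per}
\DeclareMathOperator{\act}{act}

\title{A Complexity Dichotomy for Normalizing\\ the Product of Determinantal Point Processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

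\begin{document}
\maketitle

\begin{abstract}
The normalizing constant for a product of determinantal point processes (DPPs) is \shP-hard to compute. Ohsaka and Matsuoka showed that it becomes tractable when each kernel has low rank, but not when each kernel has low treewidth. We determine which restrictions on the individual kernels help. Let each kernel range over an arbitrary class of positive semi-definite matrices closed under relabeling, deletion and padding of items, and under rescaling and adding nonnegative diagonals. The class has \emph{type 0} if its members are diagonal up to bounded rank. Failing that, it has \emph{type 1} if they are block diagonal with blocks of order at most two up to bounded rank, and \emph{type 2} otherwise. We prove the following for any fixed number of kernels:
\begin{itemize}
\item If the types sum to at most two, the normalizing constant is computable in polynomial time, with single-exponential dependence on the rank bounds.
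\item If the types sum to at least three, it is \shP-hard under nonuniform reductions, provided that the types are exhibited by matrices with entries of polynomial bit length. Nothing else is assumed about the matrices.
\end{itemize}
We also give a single-exponential algorithm for kernels that share a decomposition of small rank-width, which answers two questions of Ohsaka and Matsuoka.
\end{abstract}

\section{Introduction}

A \emph{determinantal point process} (DPP) with a positive semi-definite kernel $A$ draws a set $S\subseteq[n]$ with probability proportional to $\det(A_{S,S})$. Much of its use in machine learning rests on exact inference, starting with the normalizing constant $\det(I+A)$ \citep{KT}. Multiplying several DPPs lets one combine notions of diversity or impose constraints. The resulting \emph{product DPP} ($\Pi$-DPP) has normalizing constant
\[
\ZZ_m(A^1,\dots,A^m)\triangleq\sum_{S\subseteq[n]}\prod_{j\in[m]}\det(A^j_{S,S}),
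\]
where superscripts are indices. This is \shP-hard already for $m=2$ \citep{Gur,Gil}.

\citet{OM} looked for structures that restore tractability. They found that bounding the rank of each kernel suffices and that bounding the treewidth of each kernel does not. They asked what other parameters might work. There are many candidates, such as bandwidth, rank-width, displacement rank, or the use of one particular kernel function. Known hardness proofs do not apply to dense kernels with prescribed entries, because they write a hard instance into the entries. We address all such candidates together.

\begin{framed}
\centering\emph{Which restrictions on the individual kernels make a $\Pi$-DPP exactly normalizable?}
\end{framed}

\subsection{Our Contributions}

We consider restrictions on the correlations between items. The names of the items, their quality scores, and an additive diagonal term are left free.

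\begin{definition}
A \emph{kernel class} is a nonempty set of rational positive semi-definite matrices closed under the following operations:
\begin{itemize}
\item[(C1)] permuting rows and columns simultaneously;
\item[(C2)] taking a principal submatrix, and padding $A\mapsto A\oplus(1)$;
\item[(C3)] $A\mapsto QAQ+D$, for nonnegative rational diagonal matrices $Q$ and $D$.
\end{itemize}
\end{definition}

\begin{definition}
For a symmetric matrix $A$ and $d\in\{1,2\}$, let $\rho_d(A)$ be the minimum of $\rank(A-M)$ over all rational symmetric $M$ that are, after relabeling, block diagonal with blocks of order at most $d$. A kernel class has \emph{type} $0$ if $\rho_1$ is bounded on it, type $1$ if $\rho_2$ is bounded but $\rho_1$ is not, and type $2$ if $\rho_2$ is unbounded. A class of type $d\ge1$ is \emph{succinct} if, for every $r$, it contains a matrix with $\rho_d\ge r$ whose entries have $r^{O(1)}$ bits. Every class of type $0$ is succinct.
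\end{definition}

\begin{theorem}[Dichotomy]\label{thm:main}
Let $\calC_1,\dots,\calC_m$ be kernel classes, and consider computing $\ZZ_m$ on $\calC_1\times\dots\times\calC_m$.
\begin{itemize}
\item If the types sum to at most $2$, the problem is solvable in polynomial time.
\item If the types sum to at least $3$ and the classes are succinct, the problem is \shP-hard under polynomial-time Turing reductions with polynomial advice.
\end{itemize}
\end{theorem}

In the second case, a polynomial-time algorithm would collapse the polynomial hierarchy \citep{KL}. Some condition like succinctness is necessary, since brute force takes polynomial time on inputs whose entries are exponentially long. Table~\ref{tab} lists some consequences.

\begin{table}[t]
\centering\small
\caption{Comparison with previous bounds. Polynomial factors are omitted.}\label{tab}
\begin{tabular}{|l|c|c|}
\hline
\textbf{restriction} & \citet{OM} & \textbf{this paper}\\
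\hline
every kernel has rank $\le r$ & $r^{O(mr)}$ & \cmark\ $2^{O(mr)}$\\
one kernel is arbitrary, the others have $\rho_1\le r$ & -- & \cmark\ $2^{O(mr)}$\\
two kernels have $\rho_2\le r$, the others have $\rho_1\le r$ & -- & \cmark\ $2^{O(mr)}$\\
each of two kernels has treewidth $\le w$ & hard for $w=3$ & \xmark\ hard for $w=1$\\
any succinct classes whose types sum to $\ge3$ & -- & \xmark\ hard\\
\hline
the union of the supports has treewidth $\le w$ & $w^{O(mw)}$ & \cmark\ $2^{O(mw)}$\\
a joint decomposition of rank-width $w$ is given & -- & \cmark\ $2^{O(w)}$\\
\hline
\end{tabular}
\end{table}

\subsection*{\underline{Contribution 1: Tractability (Section~\ref{sec:easy})}}

\paragraph{\cmark\ Types Summing to at Most Two.}
We move the low-rank parts of the kernels into a commutative algebra of single-exponential dimension. What remains is either one determinant over that algebra or a sum over a graph of maximum degree two.

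\subsection*{\underline{Contribution 2: Intractability (Sections~\ref{sec:two} and~\ref{sec:three})}}

\paragraph{\xmark\ Types Summing to at Least Three.}
Our main technical result (Theorem~\ref{thm:two}) holds for \emph{every} pair of kernels with $\rho_2(A)$ and $\rho_1(B)$ large. From one copy of each, operations (C1)--(C3) suffice to count perfect matchings in cubic bipartite graphs of polynomially related size. For example, both kernels may be the Hilbert matrix $(1/(i+j-1))$ or the Gaussian kernel $(2^{-(i-j)^2})$, neither of which has a vanishing minor.

The difficulty is that such matrices contain no visible gadget. The proof has three steps.
\begin{enumerate}
\item By a Chern class computation, some complex diagonal shift of $A$, with infinite entries allowed, has a large null space.
\item Near that shift, the principal minors of $A$ degenerate to the squared maximal minors of a basis $U$ of the null space.
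\item Either $U$ degenerates further to many disjoint blocks, or its rows are highly redundant. In the latter case, the sum we can compute depends on the weights only through one tensor of small dimension. We give this tensor the value it would have if rows could be reused freely, which produces a permanent.
\end{enumerate}

\subsection*{\underline{Contribution 3: Jointly Structured Kernels (Section~\ref{sec:joint})}}

\paragraph{\cmark\ Joint Rank-Width.}
In view of Theorem~\ref{thm:main}, it is natural to seek further tractable cases by restricting how the kernels are aligned. We give a single-exponential algorithm for a joint rank-width, which covers the treewidth of the union and graph kernels of bounded cliquewidth. With Contribution~1, this answers Q2 and Q3 of \citet{OM}, which ask for single-exponential algorithms and for further parameters.

\subsection{Related Work}

\emph{Exact computation.} Besides the work above, \citet{Celis} study DPPs under partition and budget constraints, and \citet{MO} study spanning-tree constraints. Algorithms for permanents and mixed discriminants of bounded rank or treewidth appear in \citet{Bar,Gur,CP}. Our algorithms adapt known tools: the exterior algebra \citep{BDH} and rank-based dynamic programming \citep{BCKN}. The main novelty is the matching hardness result.

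\emph{Approximation.} \citet[Corollary C.13]{CL} recently gave an FPRAS for $\ZZ_2$ on all positive semi-definite kernels. Approximating a product of two DPPs therefore requires no structure, whereas we show that exact computation requires very specific structure.

\emph{Dichotomies.} \citet{CSH} show, using nonuniform reductions and a grid-minor hypothesis, that treewidth is the only structural restriction that makes inference in graphical models tractable. \citet{Cur} classifies families of immanants. Constraints of arity at most two, which underlie our type~1, are a familiar tractable case of Holant problems \citep{CLX}. Holant reductions use many copies of a fixed constraint, which here would require closure under direct sums. We do not assume this closure, and the class generated by Hilbert matrices lacks it.

\emph{Principal minors and diagonal shifts.} The action of $2\times2$ matrices on vectors of principal minors is described by \citet{HS}. Lowering the rank by changing the diagonal goes back to the parameter count of \citet{Led} in factor analysis. Existence proofs of the kind we use are classical for inverse eigenvalue and pole placement problems \citep{Fri,BB}.

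\section{Preliminaries}

We write $U_S$ for the rows of $U$ indexed by $S$, $x^S$ for $\prod_{i\in S}x_i$, $\overline S$ for $[n]\setminus S$, and $|\calI|$ for the input size. Transposes are denoted by $\top$ and conjugate transposes by $*$. Norms are Euclidean or spectral.

We first show that $\rho_d$ can be approximated and has small certificates. A \emph{$d$-witness of size $q$} for $A$ consists of disjoint $q$-element sets $I,J_1,\dots,J_d$ such that every $A_{I,J_a}$ is nonsingular. It contains a witness of every smaller size: keep any subset of $I$ and choose suitable columns from each $J_a$.

\begin{lemma}\label{lem:witness}
Let $A$ be rational and symmetric, and let $d\in\{1,2\}$. Every $d$-witness has size at most $d\rho_d(A)$. In polynomial time, one can find a $d$-witness of some size $q$ and a matrix $M$ as in the definition of $\rho_d$ with $\rank(A-M)\le11q$.
\end{lemma}

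\begin{proof}
Consider a witness of size $q$ and any admissible $M$. If $d=1$, then $M_{I,J_1}=0$. If $d=2$, then $M_{I,J_1}$ and $M_{I,J_2}$ have at most $q$ nonzero entries in total, so one of them has rank at most $q/2$. In both cases $\rank(A-M)\ge q/d$.

Now grow a witness greedily, adding one index to each set while this is possible. Let $\Omega$ be the set of unused indices, and put
\[
H^a\triangleq A_{\Omega,\Omega}-A_{\Omega,J_a}A_{I,J_a}^{-1}A_{I,\Omega}.
\]
Row $i$ and column $j$ extend $A_{I,J_a}$ to a nonsingular matrix exactly when $H^a_{i,j}\ne0$. If $d=1$, then $H^1$ is therefore diagonal, and $M=H^1\oplus0$ gives $\rank(A-M)\le5q$.

Let $d=2$. For each $i\in\Omega$, row $i$ of $H^1$ or of $H^2$ has at most one nonzero off-diagonal entry, since otherwise the witness extends. Assemble these rows into a matrix $H$. All rows of $A_{\Omega,\Omega}-H$ lie in the row space of $A_{I,\Omega}$. Hence $\rank(A_{\Omega,\Omega}-H)\le q$, and $\rank(H-H^\top)\le2q$ by the symmetry of $A$.

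The graph of nonzero entries of $H-H^\top$ can be oriented with outdegrees at most one, so each component has at most one cycle. At most $q$ components contain an edge. Deleting at most $q$ vertices thus leaves a forest. The vertex set of a matching in this forest indexes a nonsingular principal submatrix, because a forest has at most one perfect matching. By K\H{o}nig's theorem, the forest has a vertex cover of size at most $q$.

Delete this cover too, and let $\Omega'$ be what remains. Then $H_{\Omega',\Omega'}$ is symmetric and has at most one nonzero off-diagonal entry per row. At most $5q$ indices lie outside $\Omega'$, so $M=H_{\Omega',\Omega'}\oplus0$ satisfies $\rank(A-M)\le q+10q$.
\end{proof}

Next we describe what an oracle for $\ZZ_m$ provides. Let $f_A(x)\triangleq\sum_S\det(A_{S,S})x^S$. For multiaffine polynomials $f=\sum_Sf_Sx^S$ and $g=\sum_Sg_Sx^S$, and $2\times2$ matrices $E_1,\dots,E_n$ indexed by $\{0,1\}$, define the \emph{contraction}
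\[
\langle f,g\rangle_E\triangleq\sum_{S,T\subseteq[n]}f_S\,g_T\prod_{i\in[n]}E_i(1_S(i),1_T(i)).
\]

\begin{lemma}\label{lem:oracle}
Let $A^1,\dots,A^m$ be rational and positive semi-definite. Suppose that an oracle evaluates $\ZZ_m$ on the matrices obtained from them by \textup{(C3)}. Then the following can be computed exactly in polynomial time, for all complex arguments with rational real and imaginary parts:
\begin{itemize}
\item[(a)] $G(x,D^1,\dots,D^m)\triangleq\sum_Sx^S\prod_j\det((A^j+D^j)_{S,S})$, where each $D^j$ is diagonal;
\item[(b)] $\langle f_{A^1},f_{A^2}\rangle_E$, if $m=2$.
\end{itemize}
\end{lemma}

\begin{proof}
It suffices to evaluate either polynomial at the rational points of a fixed box around a real point $z^0$. Indeed, to reach $z$, restrict the polynomial to $z^0+\lambda\operatorname{Re}(z-z^0)+\mu\operatorname{Im}z$, interpolate from a grid of small $(\lambda,\mu)$, and substitute $(1,\sqrt{-1})$.

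For (a), take $x$ and the diagonal entries of each $D^j$ positive. With $Q=\diag(\sqrt{x_i})$, we have $G=\ZZ_m(Q(A^1+D^1)Q,A^2+D^2,\dots,A^m+D^m)$. A denominator of this number is known in advance, so we may replace $Q$ by a close rational matrix and round the answer.

For (b), let $D^1=\diag(d_i)$ and $D^2=\diag(d'_i)$. Expanding both determinants along the added diagonals gives $G=\langle f_{A^1},f_{A^2}\rangle_E$ with
\[
E_i=\begin{pmatrix}1+x_id_id_i'&x_id_i\\x_id_i'&x_i\end{pmatrix}.
\]
Every rational $2\times2$ matrix with positive entries and positive determinant is a rational multiple of such a matrix. These matrices fill a box around $\left(\begin{smallmatrix}2&1\\1&2\end{smallmatrix}\right)$.
\end{proof}

\section{Tractable Products}\label{sec:easy}

\begin{theorem}\label{thm:easy}
For rational symmetric matrices, $\ZZ_m(A^1,\dots,A^m)$ can be computed in $2^{O(r)}|\calI|^{O(1)}$ time, where $r$ is either of
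\[
\textup{(i)}\ \ \sum_{j\ge2}\rho_1(A^j),\qquad\qquad
\textup{(ii)}\ \ \rho_2(A^1)+\rho_2(A^2)+\sum_{j\ge3}\rho_1(A^j).
\]
\end{theorem}

\begin{proof}
Let $j$ range over the kernels that contribute to $r$. By Lemma~\ref{lem:witness}, we can write $A^j=M^j+U^j(V^j)^\top$, where $M^j$ has blocks of the permitted order and the $U^j$ have $r'\le22r$ columns in total. Adding $tI$ to every kernel turns $\ZZ_m$ into a polynomial of degree at most $mn$ in $t$. For all but $2mn$ values of $t$, all principal submatrices of the $M^j+tI$ are nonsingular. By interpolation, we may assume this for the $M^j$ themselves.

For a subset $T$ of a block of $M^j$, let $Y^j(T)$ be the $r'\times r'$ matrix with $(V^j_T)^\top(M^j_{T,T})^{-1}U^j_T$ in its $j$-th diagonal block and zeros elsewhere. With $C$ ranging over the blocks of $M^j$, the matrix determinant lemma gives
\[
\prod_j\det(A^j_{S,S})=\det\Bigl(I+\sum_{j,C}Y^j(S\cap C)\Bigr)\prod_{j,C}\det(M^j_{S\cap C,S\cap C}).
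\]

In the exterior algebra on generators $\theta_a,\bar\theta_a$ ($a\in[r']$), the products $\theta_a\bar\theta_c$ generate a commutative algebra $\calR$ of dimension at most $4^{r'}$. Put $e(Y)\triangleq\exp(\sum_{a,c}Y_{a,c}\theta_a\bar\theta_c)$, and let $\Lambda$ extract the coefficient of $\prod_a\theta_a\bar\theta_a$. Then $e(Y+Y')=e(Y)e(Y')$ and $\Lambda(e(Y))=\det Y$. Setting $\phi^j(T)\triangleq\det(M^j_{T,T})\,e(Y^j(T))$, we obtain
\[
\prod_j\det(A^j_{S,S})=\Lambda\Bigl(e(I)\prod_{j,C}\phi^j(S\cap C)\Bigr).
\]

In case (i), all blocks are singletons. With $\phi_i\triangleq\prod_j\phi^j(\{i\})$, we get $\ZZ_m=\Lambda\bigl(e(I)\det(I+\diag(\phi_i)A^1)\bigr)$. The division-free algorithm of \citet{Ber} evaluates this determinant over $\calR$.

In case (ii), each factor depends on the membership in $S$ of one item, or of two items forming a block of $M^1$ or $M^2$. These pairs form two matchings, whose union consists of paths and cycles. On each component, we sum over $S$ by multiplying $2\times2$ transfer matrices over $\calR$.

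Both procedures use polynomially many operations in $\calR$. Their intermediate values are polynomials of degree $O(mn)$ in the $\phi^j(T)$ with integer coefficients of polynomial length, so the bit lengths stay within the stated bound.
\end{proof}

\section{Intractability for Two Kernels}\label{sec:two}

Throughout this section, $k\ge3$, $s\triangleq8k^4$, and $q\triangleq4s^6$.

\begin{theorem}\label{thm:two}
Let $A$ and $B$ be rational positive semi-definite matrices of orders $3q$ and $2q$ and total bit size $b$. Suppose that $A$ has a $2$-witness of size $q$ and that $B$ has a $1$-witness of size $q$. Then there is an advice string of length $b^{O(1)}$, depending only on $A$ and $B$, with which one can count the perfect matchings of any cubic bipartite graph on $2k$ vertices in $b^{O(1)}$ time. The algorithm uses an oracle for $\ZZ_2$ on matrices obtained from $A$ and $B$ by \textup{(C1)--(C3)}.
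\end{theorem}

\subsection{Simulation by Local Maps}

Call a number \emph{moderate} if its modulus is at most $2^{b^{O(1)}}$, and call a rational matrix \emph{short} if it has $b^{O(1)}$ bits. All implied exponents are absolute constants. By Cramer's rule, the null space of a short matrix has a short basis. The nonzero singular values of a short matrix have moderate reciprocals, because the product of their squares is a sum of squared minors.

Identify a multiaffine polynomial with its coefficient vector in $(\bbC^2)^{\otimes n}$. A \emph{local map} is a tensor product $\Gamma=\Gamma_1\otimes\dots\otimes\Gamma_n$ of $2\times2$ matrices, and its \emph{entries} are those of the $\Gamma_i$. Local maps can rescale a variable, substitute a constant for it, extract its coefficient, or rescale the whole polynomial. They can be absorbed into a contraction:
\begin{equation}\label{eq:absorb}
\langle\Gamma f,\Gamma'g\rangle_E=\langle f,g\rangle_{E'},\qquad E'_i=\Gamma_i^\top E_i\Gamma'_i.
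\end{equation}

\begin{definition}
A polynomial $f$ \emph{simulates} a set $\calG$ of polynomials if the following holds for every $N$. There are $g\in\calG$ and a local map $\Gamma$, with entries of modulus at most $2^{(b+N)^{O(1)}}$, such that every coefficient of $\Gamma f-g$ has modulus at most $2^{-N}$.
\end{definition}

If $f$ simulates $\calG$ and every member of $\calG$ simulates $\calG'$, then $f$ simulates $\calG'$: make the first simulation accurate enough to offset the norm of the second map. We compose simulations only a constant number of times.

For $U\in\bbC^{n\times r}$, the Cauchy--Binet formula gives
\[
g_U(x)\triangleq\det(U^\top\diag(x)U)=\sum_{|S|=r}\det(U_S)^2x^S.
\]
A change of basis $U\mapsto UG$ multiplies $g_U$ by $\det(G)^2$. We call $U$ \emph{$\sigma$-spread} if its columns are orthonormal and every unit vector in their span keeps norm at least $\sigma$ after the deletion of any $s$ coordinates.

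\begin{lemma}[Structure lemma]\label{lem:structure}
Let $h\in\{2,3\}$, and let $A$ be a short symmetric matrix of order $n=hq$ with an $(h-1)$-witness of size $q$. Then one of the following holds.
\begin{itemize}
\item \textup{(Blocks)} $f_A$ simulates a product of $s$ factors in disjoint variables, each factor being a sum of $h$ variables.
\item \textup{(Spread)} For some $\sigma>0$ with $1/\sigma$ moderate, and for every $r\in[s]$, $f_A$ simulates the set of all $g_U$ with $U\in\bbC^{n\times r}$ $\sigma$-spread.
\end{itemize}
\end{lemma}

We first derive the theorem, and prove the lemma in Section~\ref{sec:structure}.

\subsection{Proof of Theorem~\ref{thm:two}}

Apply Lemma~\ref{lem:structure} to $A$ with $h=3$ and to $B$ with $h=2$. Pad $B$ to order $n=3q$ and set the new variables to zero. Fix an accuracy $N$, and let $g$ and $g'$ be the simulated polynomials. Let $W$ be the $k\times k$ biadjacency matrix of the input graph. We express $\per(W)$ as a contraction of $g$ and $g'$.

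A \emph{link of weight $y$} between two variables keeps only the terms that contain both or neither of them, and multiplies the former by $y$. There are two ways to realize a link.
\begin{itemize}
\item To link a variable of $g$ with a variable of $g'$, give them the same index $i$ by (C1) and take $E_i=\diag(1,y)$.
\item To link two variables of one polynomial, use a factor $z+z'$ of the other. Align the first variable with $z$ through $\diag(1,y)$, and the second with $z'$ through $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.
\end{itemize}
The leftover variables are aligned arbitrarily. Rank-one matrices $E_i$ substitute constants for them: $1$ for one variable of each unused block, and $0$ for all others. In particular, a block of three variables can serve as a block of two.

\paragraph{Case (1): both kernels give blocks.}
Assign a block of $g$ to each vertex, with one variable for each incident edge. For each edge, link its two variables with weight $1$ using a block of $g'$. There are enough blocks because $s\ge3k$. The contraction equals $\per(W)$.

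\paragraph{Case (2): at least one kernel is spread.}
If both are spread, take $r=k$ for both and let $U$ be the direct sum of the two matrices. Call a pair of rows \emph{allowed} if it has one row from each summand. If only one is spread, take $r=2k$, let $U$ be its matrix, and allow all pairs. Either way, $U$ has $2k$ columns. For any matching $\calM$ of at most $s$ allowed pairs, links realize
\begin{equation}\label{eq:links}
\sum_{\calM'\subseteq\calM,\ |\calM'|=k}\det(U_{\cup\calM'})^2\prod_{e\in\calM'}y_e.
\end{equation}

For a pair $e=\{i,j\}$, put $T_e\triangleq(u_i\wedge u_j)\otimes(u_i\wedge u_j)$, where $u_i$ is row $i$ of $U$. Define a $k$-linear form on $(\bigwedge^2\bbC^{2k})^{\otimes2}$ by
\[
\Phi(\omega_1\otimes\omega'_1,\dots,\omega_k\otimes\omega'_k)\triangleq(\omega_1\wedge\dots\wedge\omega_k)(\omega'_1\wedge\dots\wedge\omega'_k),
\]
where $\bigwedge^{2k}\bbC^{2k}$ is identified with $\bbC$. Then $\Phi(T_{e_1},\dots,T_{e_k})$ equals $\det(U_{e_1\cup\dots\cup e_k})^2$ if the pairs are disjoint, and $0$ otherwise. Thus \eqref{eq:links} equals $\Phi(\Theta,\dots,\Theta)/k!$, where $\Theta=\sum_{e\in\calM}y_eT_e$.

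Among matchings of allowed pairs with linearly independent tensors $T_e$, choose $\calM$ of maximum size. Subject to this, maximize the Gram determinant of the tensors. Then $|\calM|\le\binom{2k}2^2\le s/2$. If an allowed pair $e'$ is disjoint from all pairs of $\calM$, then $T_{e'}=\sum_{e\in\calM}c_eT_e$ by maximality of the size. Moreover $|c_e|\le1$, since exchanging $e$ for $e'$ multiplies the Gram determinant by $|c_e|^2$.

The matching covers at most $s$ rows. By spreadness and the Cauchy--Binet formula, there are uncovered rows $a_1,\dots,a_k,a'_1,\dots,a'_k$ such that every $\{a_i,a'_j\}$ is allowed and the determinant $\Delta$ of these rows satisfies $|\Delta|\ge\sigma^{2k}2^{-n}$. (With two spread kernels, $\sigma$ is the smaller of their constants.) We can therefore choose each $y_e$ as a linear form in $W$, with coefficients of modulus at most $1$, so that
\[
\Theta=\sum_{i,j\in[k]}W_{i,j}T_{\{a_i,a'_j\}}.
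\]
Expanding $\Phi(\Theta,\dots,\Theta)/k!$ from this expression shows that \eqref{eq:links} equals $\Delta^2\per(W)$.

\paragraph{Precision.}
In both cases, $\per(W)=\gamma\langle g,g'\rangle_E$ with $\gamma\in\{1,\Delta^{-2}\}$. The number $\gamma$, the entries of the $E_i$, and the coefficients of $g$ and $g'$ are moderate, with bounds independent of $N$. For some $N=b^{O(1)}$, replacing $g$ and $g'$ by their approximations $\Gamma f_A$ and $\Gamma'f_B$ thus changes the value by less than $1/8$.

The advice records the case, the positions of the blocks, and $\calM$. It also records $b^{O(1)}$-bit approximations of $\gamma$, of the entries of $\Gamma$ and $\Gamma'$, and of the coefficients of the $y_e$. All these numbers are moderate, so this precision keeps the additional error below $1/8$. We evaluate the resulting contraction by \eqref{eq:absorb} and Lemma~\ref{lem:oracle}(b), and round to the nearest integer. \qed

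\subsection{Proof of Lemma~\ref{lem:structure}}\label{sec:structure}

Let $I,J_1,\dots,J_{h-1}$ be the witness, and put $J\triangleq[n]\setminus I$. For $u\in\bbC^n$, define its \emph{active set}
\[
\act(u)\triangleq\{i:(u_i,(Au)_i)\ne(0,0)\}.
\]
For a subspace $\calL\subseteq\bbC^n$, let $\calL[F]\triangleq\{u\in\calL:\act(u)\subseteq F\}$. We need four lemmas. The first fixes the diagonal shift on $J$ so that null vectors cannot crowd into a small set.

\begin{lemma}\label{lem:density}
There are integers $c_p\in[0,2^n]$, for $p\in J$, such that
\[
\calL\triangleq\{u:c_pu_p+(Au)_p=0\text{ for all }p\in J\}
\]
satisfies $\dim\calL[F]\le|F|/h$ for every $F\subseteq[n]$.
\end{lemma}

\begin{proof}
Choose the $c_p$ in order, and let $\calL_{<p}$ be the space defined by the earlier equations. For each $F$ such that $\calL_{<p}[F]$ contains a vector active at $p$, at most one value of $c_p$ makes the new equation hold on that vector. Choose $c_p$ to avoid these at most $2^n$ values.

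To bound $\dim\calL[F]$, we may shrink $F$ to the union of the active sets of the vectors in $\calL[F]$. The vectors of $\bbC^n$ with active set in $F$ form a space of dimension $|F|-\rank(A_{\overline F,F})$. Each equation with $p\in F\cap J$ lowers this dimension by one, by the choice of $c_p$. Hence
\[
\dim\calL[F]=|F\cap I|-\rank(A_{\overline F,F}).
\]
Since $A_{J_a,I}$ is nonsingular, $\rank(A_{J_a\setminus F,\,I\cap F})\ge|F\cap I|-|F\cap J_a|$. So $\dim\calL[F]$ is at most each of the $h$ numbers $|F\cap I|,|F\cap J_1|,\dots,|F\cap J_{h-1}|$, which sum to $|F|$.
\end{proof}

A \emph{shift} is a list of unit vectors $(\alpha_i,\beta_i)\in\bbC^2$, for $i\in[n]$, with $(\alpha_p,\beta_p)=(c_p,1)/\sqrt{1+c_p^2}$ for $p\in J$. It defines
\[
R\triangleq\diag(\alpha)+\diag(\beta)A,\qquad R'\triangleq-\diag(\bar\beta)+\diag(\bar\alpha)A.
\]
We have $\ker R\subseteq\calL$. Direct expansion, using the symmetry of $A$, gives
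\begin{equation}\label{eq:RR}
R^\top R'=R'^\top R,\qquad |(Ru)_i|^2+|(R'u)_i|^2=|u_i|^2+|(Au)_i|^2.
\end{equation}

\begin{lemma}\label{lem:corank}
If $\kappa^2\le q$, then some shift satisfies $\dim\ker R\ge\kappa$.
\end{lemma}

\begin{proof}
We use the following consequence of the Thom--Porteous formula \citep[Theorem 14.4]{Ful}. Let $\mathcal O^n\to\mathcal F$ be a map of rank-$n$ vector bundles on a smooth complex projective variety. If its kernel has dimension less than $\kappa$ at every point, then the class $\det(c_{\kappa+j-i}(\mathcal F))_{i,j\in[\kappa]}$ vanishes. Here $c_a(\mathcal F)$ is the $a$-th Chern class.

View $(\alpha_i:\beta_i)_{i\in I}$ as a point of $(\mathbb P^1)^q$. Then $R$ is a map from $\mathcal O^n$ to $\mathcal F=\bigoplus_{i\in I}\mathcal O_i(1)\oplus\mathcal O^{|J|}$. The rational Chow ring is $\mathbb Q[\xi_1,\dots,\xi_q]/(\xi_1^2,\dots,\xi_q^2)$, and the total Chern class is $\prod_i(1+\xi_i)$. Thus $c_a(\mathcal F)=\xi^a/a!$, where $\xi=\sum_i\xi_i$. The class above equals
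\[
\xi^{\kappa^2}\det\Bigl(\frac1{(\kappa+j-i)!}\Bigr)_{i,j\in[\kappa]}=\xi^{\kappa^2}\prod_{i=0}^{\kappa-1}\frac{i!}{(\kappa+i)!},
\]
which is nonzero because $\kappa^2\le q$.
\end{proof}

The next lemma turns a null space into a polynomial $g_U$. The shift from Lemma~\ref{lem:corank} need not be rational, so $R$ may have extremely small nonzero singular values. We treat these as part of the null space.

\begin{lemma}\label{lem:degenerate}
Fix a shift and $0<\delta<1/2$. There is a matrix $K$ with orthonormal columns whose span contains $\ker R$, such that $\|RK\|\le\delta$ and the following holds. For some local map $\Gamma$, with entries bounded by a moderate multiple of $\delta^{-O(n^2)}$, the coefficients of $\Gamma f_A-g_{R'K}$ are bounded by a moderate multiple of $\delta$.
\end{lemma}

\begin{proof}
Write $O^*(\delta)$ for a term whose norm is at most a moderate multiple of $\delta$. One of the $n+1$ intervals $(\delta^{2j+2},\delta^{2j})$, $j\in[n+1]$, contains no singular value of $R$. Put $t\triangleq\delta^{2j+1}$ and split the singular value decomposition as
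\[
R=P_1\Sigma_1K_1^*+P_0\Sigma_0K_0^*,
\]
where the singular values in $\Sigma_1$ are at least $t/\delta$ and those in $\Sigma_0$ are at most $t\delta$. Set $K\triangleq K_0$ and $U\triangleq R'K$.

Let $X=\diag(x)$ with all $|x_i|\le1$, and put $Y_{ac}\triangleq P_a^*XR'K_c$. Write $R+tXR'$ in the singular bases, and divide its two block rows by $\Sigma_1$ and $t$. The result is
\[
\begin{pmatrix}I+t\Sigma_1^{-1}Y_{11}&t\Sigma_1^{-1}Y_{10}\\Y_{01}&Y_{00}+\Sigma_0/t\end{pmatrix}
=\begin{pmatrix}I&0\\Y_{01}&Y_{00}\end{pmatrix}+O^*(\delta).
\]
Therefore $\det Y_{00}=\gamma\det(R+tXR')+O^*(\delta)$ for a constant $\gamma$ with $|\gamma|\le t^{-n}$.

By \eqref{eq:RR}, $U^\top R=(RK)^\top R'$. Hence $U^\top P_1=(RK)^\top R'K_1\Sigma_1^{-1}=O^*(\delta)$, and
\[
U^\top XU=U^\top(P_0P_0^*+P_1P_1^*)XU=(U^\top P_0)Y_{00}+O^*(\delta).
\]
It follows that $g_U(x)=\gamma\det(U^\top P_0)\det(R+tXR')+O^*(\delta)$. A bound on the unit polydisk also bounds every coefficient. Finally,
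\[
\det(R+tXR')=\sum_S\det(A_{S,S})\prod_{i\in S}(\beta_i+t\bar\alpha_ix_i)\prod_{i\notin S}(\alpha_i-t\bar\beta_ix_i)
\]
is the image of $f_A$ under a local map with entries of modulus at most $1$. The scalar $\gamma\det(U^\top P_0)$ can be absorbed into $\Gamma_1$.
\end{proof}

By \eqref{eq:RR}, the singular values of $R'K$ are moderate and at least $1/2$. Passing to an orthonormal basis of its column space thus changes $g_{R'K}$ by a moderate factor.

\begin{lemma}[Shortening]\label{lem:shorten}
Let $U$ have orthonormal columns spanning $\calU$, and let its row $i$ have norm $\nu>0$. Then a local map with entries of modulus at most $\nu^{-2}$ sends $g_U$ to $g_{U'}$, where $U'$ is an orthonormal basis of $\{v\in\calU:v_i=0\}$.
\end{lemma}

\begin{proof}
A unitary change of basis multiplies $g_U$ by a number of modulus one and makes row $i$ equal to $(\nu,0,\dots,0)$. Let $U'$ consist of all columns but the first. The coefficient of $x_i$ is then $\nu^2g_{U'}$.
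\end{proof}

Some row always has norm at least $n^{-1/2}$, and spreadness passes to subspaces. To establish (Spread), it therefore suffices to simulate the $g_U$ for $\sigma$-spread $U$ with \emph{at least} $s$ columns.

\begin{proof}[Proof of Lemma~\ref{lem:structure}]
Take a maximal family of disjoint sets $C$ with $|C|\le s$ and $\calL[C]\ne0$.

\paragraph{Case (1): the family has fewer than $s^2+s$ members.}
Let $F$ be their union, so that $|F|\le2s^3-s$. For every $C\subseteq\overline F$ with $|C|\le s$, the linear map
\[
u\mapsto\Bigl((u_i,(Au)_i)_{i\notin C},\ (c_pu_p+(Au)_p)_{p\in J}\Bigr)
\]
is injective by maximality. It is short, so its least singular value has a moderate reciprocal.

Apply Lemma~\ref{lem:corank} with $\kappa=2s^3$, and then Lemma~\ref{lem:degenerate}. Let $\calU$ be the column space of $R'K$, which has dimension at least $2s^3$. Vectors $u$ in the span of $K$ satisfy $\|Ru\|\le\delta\|u\|$. By \eqref{eq:RR}, the image of such a $u$ under the map above has norm at most $\|(R'u)_{\overline C}\|+2^{n+2}\delta\|u\|$. Consequently, there is $\sigma>0$, independent of $\delta$ and with $1/\sigma$ moderate, such that
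\[
\|v_{\overline C}\|\ge2\sigma\|v\|\qquad\text{for all }v\in\calU\text{ and all }C\subseteq\overline F\text{ with }|C|\le s,
\]
provided that $1/\delta$ exceeds a moderate threshold.

Pass to an orthonormal basis of $\calU$. Go through the indices $i\in F$, and apply Lemma~\ref{lem:shorten} whenever row $i$ has norm at least $\sigma/n$. The combined local map has moderate entries, and at least $s$ dimensions remain. The norm of row $i$ is the maximum of $|v_i|$ over unit vectors $v$ in the current subspace, so it never increases. Every unit vector $v$ of the final subspace thus has $\|v_F\|\le\sigma$. For any $C$ with $|C|\le s$, we get
\[
\|v_{\overline C}\|\ge\|v_{\overline{C\setminus F}}\|-\|v_F\|\ge\sigma.
\]
Taking $\delta=2^{-N-b^{O(1)}}$ proves (Spread).

\paragraph{Case (2): the family has at least $s^2+s$ members.}
Choose a short nonzero vector from each $\calL[C]$. These vectors have disjoint active sets. If $i\in I$ is active for a chosen vector $u$, let $(\alpha_i,\beta_i)$ be the normalization of $(-(Au)_i,u_i)$. For the other $i\in I$, take $(1,0)$. All chosen vectors then lie in $\ker R$.

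Undoing the normalizations makes both $R$ and $R'$ short. So the matrix $K$ of Lemma~\ref{lem:degenerate} spans exactly $\ker R$ once $1/\delta$ exceeds a moderate threshold. Hence $f_A$ simulates $g_U$ for any short basis $U$ of a rational subspace $\calU$, namely $R'\ker R$ with its coordinates rescaled. We have $\dim\calU\ge s^2+s$.

Let $\calU(F)$ denote the space of vectors in $\calU$ supported in $F$. For $u\in\ker R$, the support of $R'u$ is $\act(u)$ by \eqref{eq:RR}. Lemma~\ref{lem:density} therefore gives
\begin{equation}\label{eq:density}
\dim\calU(F)\le|F|/h\qquad\text{for all }F.
\end{equation}

Start with $F_0=\emptyset$. Given $F_j$, project $\calU$ onto the coordinates outside $F_j$. If the projection contains a nonzero vector with at most $s$ nonzero entries, let $C_{j+1}$ be a smallest support of such a vector, and put $F_{j+1}=F_j\cup C_{j+1}$. Stop when there is no such vector or after $s^2$ steps, and let $\ell$ be the number of steps made. The vectors of the projection supported on a smallest support form a line, so $\dim\calU(F_j)=j$.

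Choose a short basis $U$ whose first $j$ columns span $\calU(F_j)$, for each $j\le\ell$. It exists because each $\calU(F_j)$ has a short basis. Then $U$ is block triangular, and $U_{i,j}\ne0$ for all $i\in C_j$. For each $j\le\ell$, multiply the rows in $C_j$ by $\epsilon^{\ell+1-j}$ and divide column $j$ by the same number. This acts on $g_U$ as a local map. It fixes the diagonal blocks and multiplies every other nonzero entry by a positive power of $\epsilon$. Taking $\epsilon=2^{-N-b^{O(1)}}$ shows that $f_A$ simulates
\begin{equation}\label{eq:split}
g_V(x)\prod_{j=1}^{\ell}\Bigl(\sum_{i\in C_j}U_{i,j}^2x_i\Bigr),
\end{equation}
where $V$ consists of the remaining columns of $U$, with the rows in $F_\ell$ set to zero. The factors are nonzero and use disjoint variables. We can remove any of them by extracting one of its nonzero coefficients, which is a short number, and dividing by it.

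Suppose $\ell<s^2$. Then $V$ has at least $s$ columns, and it keeps full column rank after the deletion of any $s$ rows. Since $V$ is short, an orthonormal basis of its column space is $\sigma$-spread with $1/\sigma$ moderate. This gives (Spread).

Suppose $\ell=s^2$. Then $\sum_j|C_j|\ge hs^2$ by \eqref{eq:density}. The sets with $|C_j|<h$ contribute at most $(h-1)s^2$, and each other set contributes at most $s$. So at least $s$ sets have $|C_j|\ge h$. Keep $s$ of the corresponding factors of \eqref{eq:split}. In each, rescale $h$ variables to have coefficient $1$ and set the others to zero. This gives (Blocks).
\end{proof}

\section{Intractability for Three Kernels}\label{sec:three}

It remains to treat three classes of type $1$. Here a Schur complement removes the low-rank part exactly.

\begin{lemma}\label{lem:schur}
Let $A$ be rational and symmetric with $\rho_2(A)\le r$. There are disjoint sets $F$ and $\Omega$ and a rational diagonal matrix $D$ on $F$ such that $A_{F,F}+D$ is nonsingular and
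\[
A_{\Omega,\Omega}-A_{\Omega,F}(A_{F,F}+D)^{-1}A_{F,\Omega}
\]
is block diagonal with blocks of order at most two. At least $\rho_1(A)-110r$ of these blocks are not diagonal. The bit size of $D$ is polynomial in that of $A$.
\end{lemma}

\begin{proof}
Lemma~\ref{lem:witness} gives $A=M+L$ with $\rank L\le r'\triangleq22r$. Let $F$ be a largest set that meets each block of $M$ at most once and has $L_{F,F}$ nonsingular. Then $|F|\le r'$, and $D\triangleq-M_{F,F}$ is diagonal. Let $\Omega$ be the union of the blocks disjoint from $F$. The displayed matrix equals $M_{\Omega,\Omega}+L'$, where $L'=L_{\Omega,\Omega}-L_{\Omega,F}L_{F,F}^{-1}L_{F,\Omega}$.

The diagonal of $L'$ vanishes, since otherwise one index could be added to $F$. Its entries between different blocks then vanish too, since otherwise two indices could be added. So the displayed matrix is block diagonal.

It arises from $A$ by deleting at most $2r'$ indices and adding a matrix of rank at most $r'$. Its value of $\rho_1$ is therefore at least $\rho_1(A)-5r'$. Each nondiagonal block is a diagonal matrix plus a matrix of rank one, which gives the stated count.
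\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose that the types sum to at most $2$. Then either at most one class has nonzero type, or two classes have type $1$ and the rest have type $0$. Theorem~\ref{thm:easy} covers both cases.

Suppose that they sum to at least $3$. Every kernel class contains all identity matrices, so we may ignore any of the classes. There are two cases.

\paragraph{Case (1): one class has type $2$ and another has nonzero type.}
By succinctness, Lemma~\ref{lem:witness}, and (C2), for each $k$ the two classes contain matrices $A$ and $B$ as in Theorem~\ref{thm:two} with $b=k^{O(1)}$. Add them to the advice. Counting perfect matchings in cubic bipartite graphs is \shP-hard \citep{DL}, which finishes this case.

\paragraph{Case (2): three classes have type $1$.}
We reduce from counting independent sets (equivalently, vertex covers) in cubic bipartite graphs, which is \shP-hard \citep{XZZ}. Let the graph have vertex set $V$ with $|V|=2k$, and split its edges into three perfect matchings.

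By succinctness and Lemmas~\ref{lem:witness} and~\ref{lem:schur}, the $j$-th class contains a matrix of size $k^{O(1)}$ with the following property. After a diagonal shift, its Schur complement with respect to a set $F_j$ consists of exactly $k$ nondiagonal blocks of order two. These data form the advice. Relabel so that the blocks are the edges of the $j$-th matching, and pad all three matrices to the index set $V\uplus F_1\uplus F_2\uplus F_3$.

We now use Lemma~\ref{lem:oracle}(a). Shift the diagonals on $V$ so that the block of each edge $e$ becomes $\mu_e\left(\begin{smallmatrix}1&1\\1&1\end{smallmatrix}\right)$, where $\mu_e\ne0$ is its off-diagonal entry. Put $x_v=\prod_{e\ni v}\mu_e^{-1}$ for $v\in V$, and $x_i=t$ for $i\in F\triangleq F_1\cup F_2\cup F_3$. The coefficient of $t^{|F|}$ collects the sets $F\cup S$ with $S\subseteq V$. Such a set contributes zero if $S$ contains an edge. Otherwise, it contributes the product of the three shifted determinants on the $F_j$, which is a known nonzero number. Interpolation in $t$ thus gives the number of independent sets.
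\end{proof}

\section{Parameterization by Joint Rank-Width}\label{sec:joint}

A \emph{joint decomposition} is a rooted binary tree with leaf set $[n]$. We identify each node with the set $L$ of leaves below it. In analogy with rank-width \citep{OS}, its \emph{width} is $\max_L\sum_{j}\rank(A^j_{L,\overline L})$.

\begin{theorem}\label{thm:joint}
Given rational positive semi-definite matrices and a joint decomposition of width $w$, one can compute $\ZZ_m$ in $2^{O(w)}|\calI|^{O(1)}$ time.
\end{theorem}

A nice tree decomposition of width $w$ for the union of the supports yields a joint decomposition of width at most $m(w+1)$: attach each index at the node where it is forgotten. Similarly, a cliquewidth expression with $c$ labels yields width at most $mc$ for kernels whose off-diagonal parts are diagonal rescalings of the adjacency matrix.

\begin{proof}
By adding $tI$ and interpolating, we may assume that the kernels are positive definite. A \emph{test} for a node $L$ is a function of $S\subseteq L$ of the form $\prod_j\det(A^j_{S\cup X_j,S\cup X'_j})$. Here $X_j,X'_j\subseteq\overline L$ have equal sizes, and $S$ is listed first among both the rows and the columns.

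Take a rank factorization $A^j_{L,\overline L}=U^j(V^j)^\top$, and put $Y^j_S\triangleq(U^j_S)^\top(A^j_{S,S})^{-1}U^j_S$. Then
\[
\det(A^j_{S\cup X,S\cup X'})=\det(A^j_{S,S})\det\bigl(A^j_{X,X'}-V^j_XY^j_S(V^j_{X'})^\top\bigr).
\]
Since $V^j$ has full column rank, the tests span the same space of functions as the coordinates of
\[
\psi_L(S)\triangleq\bigotimes_j\Bigl(\det(A^j_{S,S})\cdot(\text{the vector of all square minors of }Y^j_S)\Bigr).
\]
There are at most $4^w$ coordinates, counting empty minors.

Say that a weighted list of subsets of $L$ \emph{represents} $L$ if, for every test, the weighted sum over the list equals the sum over all subsets of $L$. A leaf is represented by its two subsets. If two sibling nodes are represented, then all pairwise unions, with multiplied weights, represent their parent. Indeed, once the subset of one child is fixed, a test for the parent is a test for the other child.

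Gaussian elimination shrinks this list to at most $4^w$ sets with linearly independent vectors $\psi_L(S)$, while preserving their weighted sum. That sum is $\sum_{S\subseteq L}\psi_L(S)$. It has polynomially long entries, because each coordinate of $\psi_L(S)$ is, up to sign, a product of minors of the $A^j_{L,L}$ bordered by $U^j$. The new weights therefore have $2^{O(w)}|\calI|^{O(1)}$ bits. At the root, the only test is $\prod_j\det(A^j_{S,S})$, and its sum is $\ZZ_m$.
\end{proof}

\section{Concluding Remarks and Open Questions}

We classified the exact normalization of $\Pi$-DPPs over all succinct kernel classes. Up to perturbations of bounded rank, the tractable products are a single DPP and a product of two DPPs with blocks of order at most two. The following questions remain open.

\begin{itemize}
\item \textbf{Q1.} Can the advice in Theorem~\ref{thm:two} be computed efficiently from $A$ and $B$? In particular, we do not know how to find the shift of Lemma~\ref{lem:corank} in polynomial time.
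\item \textbf{Q2.} What happens if classes need not be closed under adding a diagonal? New tractable cases arise, since a single kernel of bounded rank bounds the size of every contributing set.
\item \textbf{Q3.} Is there a dichotomy for nonsymmetric P$_0$-matrices? Triangular kernels can be far from diagonal in rank while defining independent items, so a different parameter is needed.
\item \textbf{Q4.} Which classes of aligned tuples of kernels are tractable, beyond those of Theorems~\ref{thm:easy} and~\ref{thm:joint}?
\end{itemize}

\end{document}
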